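\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newcommand{\BE}{\mathbb{E}}
\newcommand{\BF}{\mathbb{F}}
\newcommand{\BG}{\mathbb{G}}
\newcommand{\BI}{\mathbb{I}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\begin{document}

\title{Efficient and Robust Principal Components from Weighted Signs under Reflection Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
Weighted multivariate signs were proposed to recover the efficiency lost in sign-based principal component analysis. We study them in a separable Hilbert space, without ellipticity. We assume that the law is invariant under a reflection associated with the principal subspace of interest, and that the relevant sign covariance operators have an eigengap at that subspace. We construct data-dependent weights for which the weighted sign covariance operator estimates the subspace with the asymptotic efficiency of an oracle who knows the law up to a rigid motion. No density, moment or smoothness is assumed. A second estimator, built from weighted signs of planar projections, has error $O(\eps+\sqrt{r/n})$ when a sufficiently small fraction $\eps$ of $n\gtrsim r$ observations is replaced adversarially. Here $r$ is an effective rank, and the constants depend only on the relative eigengap and the kurtosis of the leading sign scores. If the law gives no mass to hyperplanes, the asymptotic bias of this estimator is at most the worst-case bias of the oracle at any contamination level above $2\eps$. A combination of the two estimators has all these properties, with an extra error term that exceeds $n^{-1/2}$ by an arbitrarily slowly growing factor. We do not give a polynomial-time algorithm for the robust step.

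\section{Introduction}

Let $\cX$ be a real separable Hilbert space, of finite or infinite dimension. The \textit{spatial sign} of $x\in\cX$ is $S(x)=x/|x|$, with $S(0)=0$. Given independent observations $X_1,\ldots,X_n$ from a law $\BF$, a standard robust form of principal component analysis uses the eigenvectors of the covariance of the centered signs \citep{Locantore,Marden,Gervini}. Signs discard magnitudes, and the method is asymptotically inadmissible at elliptical laws \citep{MagyarTyler}. \citet{MC} proposed to regain efficiency by using
\begin{equation}\label{eq:wscm}
\frac1n\sum_{i=1}^n W_i^2\,S(X_i-\hat\mu)\otimes S(X_i-\hat\mu),
\end{equation}
with weights $W_i$ derived from a data depth. Their theory concerns elliptical laws in a fixed dimension, and they leave growing dimensions and Hilbert spaces open. The underlying question is how much efficiency weights can recover, and how much robustness must be given up for it.

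Two features of their analysis guide our answer. First, their proof that \eqref{eq:wscm} has the right eigenvectors rests on changing the sign of one coordinate. This suggests that the natural model is symmetry under a reflection. Second, at an elliptical law a population depth weight $W$ is independent of the sign. Their variance formula therefore equals that of the unweighted method multiplied by $\BE W^4/(\BE W^2)^2\ge1$. Any asymptotic gain from such weights has to come from their dependence on the sample.

In this paper we work in the reflection model and choose that dependence optimally. Our benchmark is an \textit{oracle} who knows $\BF$ up to a rigid motion. Under the eigengap conditions stated below, we prove the following.
\begin{enumerate}
\item With weights that solve one $n\times n$ linear system, \eqref{eq:wscm} attains the asymptotic variance bound of the oracle. No regularity of $\BF$ is needed (Theorem~\ref{thm:eff}).
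\item Weighted signs of planar projections give a finite-sample error bound under a small fraction $\eps$ of adversarial outliers. For a fixed relative eigengap, bounded kurtosis of the leading sign scores and $n\gtrsim r$, it has the Gaussian order $\eps+\sqrt{r/n}$ in every dimension (Theorem~\ref{thm:rob} and Corollary~\ref{cor:rate}).
\item If $\BF$ gives no mass to hyperplanes, the same estimator matches the maximum bias of the oracle up to a factor two in $\eps$ (Theorem~\ref{thm:bias}).
\end{enumerate}
Theorem~\ref{thm:both} combines these properties in one estimator, at a small additive cost in the finite-sample bound.

Adaptation to an unknown symmetric density goes back to \citet{Stone} and \citet{Bickel}. For regular densities in a fixed dimension, the orthogonality that makes it possible is classical \citep{BKRW}. Efficient estimators of axes are known in a fixed dimension for elliptical laws \citep{HPV} and for independent components \citep{ChenBickel}, under conditions on the densities. In Hilbert spaces and in high dimensions, existing work describes the error of the unweighted sign covariance or its pairwise version \citep{Gervini,HanLiu,BRS,WYH}. Tests of reflection symmetry are studied by \citet{Cholaquidis}. Our weights use the ideas of adaptation through moment restrictions \citep{Newey}, regularization of a continuum of restrictions \citep{CarrascoFlorens}, and calibration \citep{DevilleSarndal}. What is new is that the parameter may be infinite-dimensional and the law need not be regular. We construct the least favorable rigid motion from the estimator and prove that it is differentiable in quadratic mean.

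Errors linear in $\eps$ were obtained for elliptical laws by \citet{CGR}, with a sampling error that depends on the dimension. \citet{MZ} obtained them for Gaussian laws with an effective rank in place of the dimension. \citet{Novikov} gives a nearly linear bound in polynomial time for elliptical laws. Under fourth moment conditions alone, the optimal error for the covariance is of order $\sqrt\eps$ \citep{AZ}. We show that, for principal subspaces, one reflection restores the linear order. The bias argument follows the minimum distance principle of \citet{DonohoLiu} and \citet{HeSimpson}, applied to the distance between a law and its reflection as in \citet{SchusterNarvarte}.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:eff} constructs the efficient weights. Section~\ref{sec:rob} presents the robust estimator. Section~\ref{sec:bias} treats its bias and the combined estimator, and Section~\ref{sec:conc} concludes. Three lemmas are proved in the supplementary material.

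Throughout, $\BI$ is the identity, $\|\cdot\|$ is the operator norm, and $\cH$ is the space of Hilbert--Schmidt operators on $\cX$. The norm of any Hilbert space is written $|\cdot|$. We write $\BF_n$ for the empirical law and $\TV$ for total variation distance. A \textit{projection} is always orthogonal and of a fixed rank $d$, where $1\le d<\dim\cX$. The largest principal angle $\theta(Q,Q')=\arcsin\|Q-Q'\|$ is a metric on projections. We abbreviate ``differentiable in quadratic mean'' to DQM.

\section{The Weighted Sign Covariance Operator under Reflection Symmetry}
\label{sec:model}

For a projection $Q$ and a point $c\in\cX$, define the reflection
\[
\rho_{c,Q}(x)=c+R_Q(x-c),\qquad R_Q=\pm(\BI-2Q).
\]
The sign is known and fixed throughout. The plus sign negates the scores in the range of $Q$, and the minus sign negates all the other scores.

We start from the weighted sign
\[
T(x)=W(|x|)\,S(x),\qquad W(a)=a/\sqrt{1+a^2}.
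\]
For any law $\BG$, the function $c\mapsto\int\{(1+|x-c|^2)^{1/2}-(1+|x|^2)^{1/2}\}\,d\BG(x)$ is continuous, strictly convex and coercive. Hence $\int T(x-c)\,d\BG(x)=0$ has a unique solution $\mu(\BG)$, a weighted spatial median. Put
\[
\tilde\Sigma(\BG)=\int T(x-\mu(\BG))\otimes T(x-\mu(\BG))\,d\BG(x).
\]
If the $d$ largest eigenvalues of this operator are strictly larger than the rest, let $\Pi(\BG)$ project onto their eigenvectors. We use two conditions.

\begin{description}
\item[(A1)] $\BF$ is invariant under $\rho_{c,\Pi}$ for some unknown point $c$ and projection $\Pi$.
\item[(A2)] $\Pi(\BF)$ is defined and equals $\Pi$.
\end{description}

Under (A1), uniqueness implies that the reflection fixes $\mu=\mu(\BF)$, so we may take $c=\mu$. Then $\tilde\Sigma(\BF)$ commutes with $R=R_\Pi$, and the range of $\Pi$ is spanned by eigenvectors. Condition (A2) says that these are the leading ones.

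Condition (A1) holds for elliptical laws and for laws with independent symmetric principal component scores. With the minus sign, it also holds for an arbitrary signal in the range of $\Pi$ plus independent spherical noise. This is the setting of the dimension reduction example of \citet{MC}.

\subsection{Asymmetry of a depth function}

Let $h(x)=e^{-|x|^2}$. The function $D(z,\BG)=\int h(x-z)\,d\BG(x)$ is the modal depth of \citet{Cuevas}. Fix a probability measure $\nu$ on $\cX$ with full support and finite fourth moment, such as a nondegenerate Gaussian measure. Define
\[
m_z(x;c,Q)=h(x-c-z)-h(x-c-R_Qz),
\]
and regard $m=(m_z)_{z\in\cX}$ as an element of $L^2(\nu)$. The formula makes sense for all $(c,Q)\in\cX\times\cH$, and $\partial m$ denotes the derivative in $(c,Q)$. The functional
\[
M(\BG)=\int m(x;\mu(\BG),\Pi(\BG))\,d\BG(x)\in L^2(\nu)
\]
measures the asymmetry of the depth of $\BG$ about its own principal subspace. Under (A1) and (A2), $M(\BF)=0$.

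\subsection{Influence functions}

Suppose $\Pi(\BG)$ is defined. Write $c=\mu(\BG)$, $Q=\Pi(\BG)$ and $y=T(x-c)$. Let $(\gamma_j)$ be a complete orthonormal eigenbasis of $\tilde\Sigma(\BG)$, with eigenvalues $\tilde\lambda_j$ and the $d$ leading eigenvectors first. Put $A=-\int\partial_c y\,d\BG$ and $B=\int\partial_c(y\otimes y)\,d\BG$. The influence functions of $\mu$, $\tilde\Sigma$, $\Pi$ and $M$ at $\BG$ are, in this order,
\begin{align*}
\iota(x;\BG)&=A^{-1}y,\\
\chi(x;\BG)&=y\otimes y-\tilde\Sigma(\BG)+B\,\iota(x;\BG),\\
\varphi(x;\BG)&=\sum_{i\le d<j}\frac{\ip{\chi(x;\BG)\gamma_i}{\gamma_j}}{\tilde\lambda_i-\tilde\lambda_j}\,(\gamma_i\otimes\gamma_j+\gamma_j\otimes\gamma_i),\\
\psi(x;\BG)&=m(x;c,Q)-M(\BG)+\Bigl(\int\partial m\,d\BG\Bigr)\bigl[\iota(x;\BG),\varphi(x;\BG)\bigr].
\end{align*}
Each is bounded in $x$ and has mean zero under $\BG$. We omit the argument $\BG$ when it is $\BF$.

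\begin{Lemma}\label{lem:exp}
Assume (A1) and (A2). There are a bounded measurable function $\Xi$ with values in a separable Hilbert space, and constants $C,\delta_0>0$, with the following property. If $\BG$ is a law with $\delta(\BG):=|\int\Xi\,d(\BG-\BF)|\le\delta_0$, then $\Pi(\BG)$ is defined and
\begin{gather*}
\Bigl|\Pi(\BG)-\Pi-\int\varphi\,d\BG\Bigr|+\Bigl|M(\BG)-\int\psi\,d\BG\Bigr|\le C\delta(\BG)^2,\\
\sup_x|\psi(x;\BG)-\psi(x)|\le C\delta(\BG).
\end{gather*}
\end{Lemma}

\section{Efficient Weights}
\label{sec:eff}

We reweight the sample so that its depth becomes nearly symmetric about its own principal subspace. Let $\hat\psi_i=\psi(X_i;\BF_n)$ and $\alpha=n^{-1/8}$. Choose $w_1,\ldots,w_n$ to minimize
\[
\Bigl|M(\BF_n)+\frac1n\sum_i(w_i-1)\hat\psi_i\Bigr|^2+\frac\alpha n\sum_i(w_i-1)^2 .
\]
This is an $n\times n$ linear problem. With $\hat\Gamma=n^{-1}\sum_i\hat\psi_i\otimes\hat\psi_i$, its solution is
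\begin{equation}\label{eq:w}
w_i=1-\ip{\hat\psi_i}{(\hat\Gamma+\alpha\BI)^{-1}M(\BF_n)}.
\end{equation}
The weights average to one because $\sum_i\hat\psi_i=0$. Define
\[
\BF_w=\frac1n\sum_iw_i\delta_{X_i},\qquad \hat\Pi_E=\Pi(\BF_w).
\]
Thus $\hat\Pi_E$ is the leading eigenprojection of \eqref{eq:wscm}, with $\hat\mu=\mu(\BF_w)$ and $W_i^2=w_iW^2(|X_i-\hat\mu|)$. If a weight is negative or a quantity is undefined, let $\hat\Pi_E$ be any fixed projection. The proof below shows that this has probability tending to zero.

\subsection{Asymptotic efficiency}

Let $\cM$ be the closure of $\{\ip{\psi(\cdot)}{f}:f\in L^2(\nu)\}$ in $L^2(\BF)$. Let $\varphi^*$ be the $\cH$-valued function obtained by projecting every coordinate of $\varphi$ onto $\cM^\perp$. For $L\in\cH$, put $v_L=\BE\ip{\varphi^*(X)}{L}^2$.

\begin{Theorem}\label{thm:eff}
Assume (A1) and (A2).
\begin{enumerate}
\item[(a)] In $\cH$,
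\[
\sqrt n\,(\hat\Pi_E-\Pi)=n^{-1/2}\sum_{i=1}^n\varphi^*(X_i)+o_P(1).
\]
The limit law is centered Gaussian, with variance $v_L$ in the direction $L$.
\item[(b)] $\hat\Pi_E$ is regular along every DQM path through $\BF$ of laws satisfying (A1) and (A2).
\item[(c)] If $v_L>0$, there is a one-parameter group $(U_t)$ of rigid motions of $\cX$ such that the laws $\BF_t$ of $U_tX$ form a DQM family. The Cram\'er--Rao bound for $\ip{\Pi(\BF_t)}{L}$ in this family at $t=0$ equals $v_L$.
\end{enumerate}
\end{Theorem}

Part (c) uses the following criterion, which requires no reference measure on $\cX$.

\begin{Lemma}\label{lem:dqm}
Let $(U_t)$ be a continuous one-parameter group of rigid motions, and let $s\in L^2(\BF)$. Suppose that, for all $t$ and $z$,
\begin{equation}\label{eq:weak}
\frac{d}{dt}\BE\,h(U_tX-z)=\BE[s(X)\,h(U_tX-z)].
\end{equation}
Then the laws of $U_tX$ are DQM at $t=0$ with score $s$.
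\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
(a) Write $\bar\varphi$ and $\bar\psi$ for the sample means of $\varphi$ and $\psi$, and let $\Gamma=\BE\,\psi\otimes\psi$. By Chebyshev's inequality, $\delta(\BF_n)$ and $\bar\psi$ are $O_P(n^{-1/2})$. Lemma~\ref{lem:exp} gives $M(\BF_n)=\bar\psi+O_P(n^{-1})$. It also shows that $\max_i|\hat\psi_i-\psi(X_i)|$ and $\|\hat\Gamma-\Gamma\|$ are $O_P(n^{-1/2})$. The resolvent identity and \eqref{eq:w} yield, uniformly in $i$,
\[
w_i-1=-\ip{\psi(X_i)}{(\Gamma+\alpha\BI)^{-1}\bar\psi}+O_P(n^{-1}\alpha^{-2})=O_P(n^{-3/8}).
\]
Hence the weights are positive with probability tending to one, and $\delta(\BF_w)=O_P(n^{-3/8})$. A second application of Lemma~\ref{lem:exp} gives
\begin{align*}
\hat\Pi_E-\Pi&=\frac1n\sum_iw_i\varphi(X_i)+O_P(n^{-3/4})\\
&=\bar\varphi-(\BE\,\varphi\otimes\psi)(\Gamma+\alpha\BI)^{-1}\bar\psi+O_P(n^{-3/4}).
\end{align*}
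The leading term is the sample mean of a centered function $\varphi_\alpha$. Define $\Psi:L^2(\nu)\to L^2(\BF)$ by $\Psi f=\ip{\psi}{f}$, so that $\Gamma=\Psi^*\Psi$. Then
\[
\ip{\varphi_\alpha}{L}=\{\BI-\Psi(\Psi^*\Psi+\alpha\BI)^{-1}\Psi^*\}\ip{\varphi}{L}
=\alpha(\Psi\Psi^*+\alpha\BI)^{-1}\ip{\varphi}{L}.
\]
As $\alpha\to0$, the contractions $\alpha(\Psi\Psi^*+\alpha\BI)^{-1}$ converge strongly to the orthogonal projector onto $\ker\Psi^*=\cM^\perp$. Summing over an orthonormal basis of $\cH$ and using dominated convergence gives $\BE|\varphi_\alpha-\varphi^*|^2\to0$. Chebyshev's inequality and the central limit theorem in $\cH$ prove (a).

(b) Let $(\BG_t)$ be such a path, with score $s'$. Then $\BG_t=(1+ts')\BF+o(t)$ in total variation, so $\delta(\BG_t)=O(|t|)$. Since $M(\BG_t)=0$, Lemma~\ref{lem:exp} gives $\BE[s'\psi]=0$, that is, $s'\in\cM^\perp$. The same lemma gives
\begin{equation}\label{eq:path}
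\frac{d}{dt}\Pi(\BG_t)\Big|_{t=0}=\BE[s'\varphi]=\BE[s'\varphi^*].
\end{equation}
Regularity follows from (a), contiguity and Le Cam's third lemma.

(c) Translate so that $\mu=0$, and write $D(z)=D(z,\BF)$. Call a function \textit{odd} if it changes sign under $x\mapsto Rx$.

\textit{Step 1: parity.} The invariance of $\BF$ gives $\iota(Rx)=R\iota(x)$ and $\chi(Rx)=R\chi(x)R$. Hence $\varphi$ is odd. The function $m_z(\cdot\,;0,\Pi)$ is odd by its definition. Since $D(Rz)=D(z)$, we have $\nabla D(Rz)=R\nabla D(z)$. Also
\[
\int m_z(x;c,Q)\,d\BF(x)=D(c+z)-D(c+R_Qz).
\]
If $\dot R$ denotes the derivative of $R_Q$ in a direction $H\in\cH$, differentiation gives
\begin{equation}\label{eq:dm}
\Bigl(\int\partial m_z\,d\BF\Bigr)[b,H]=\ip{\nabla D(z)}{(\BI-R)b-R\dot Rz}.
\end{equation}
Both $(\BI-R)\iota$ and $\varphi$ are odd, so $\psi$ is odd. Consequently $\cM$ consists of odd functions, and
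\[
s=\ip{\varphi^*}{L}
\]
is odd.

\textit{Step 2: the motion.} Put $b=\BE[s\iota]$, $H=\BE[s\varphi]$ and $\Omega=H\Pi-\Pi H$. Step 1 gives $Rb=-b$. The operator $H$ is self-adjoint, and $\Pi H\Pi=(\BI-\Pi)H(\BI-\Pi)=0$. It follows that
\[
\Omega^*=-\Omega,\qquad R\Omega=-\Omega R,\qquad \Omega\Pi-\Pi\Omega=H.
\]
Let $U_t$ be the flow of $\dot x=b+\Omega x$. This is a group of rigid motions, and $\Pi(\BF_t)=e^{t\Omega}\Pi e^{-t\Omega}$ has derivative $H$ at zero. In this direction $\dot R=\Omega R-R\Omega=-2R\Omega$.

\textit{Step 3: the score.} Since $s\in\cM^\perp$, we have $\BE[s\psi_z]=0$ for $\nu$-almost every $z$. Continuity in $z$ and the full support of $\nu$ extend this to every $z$. As $s$ is odd, $\BE[s\,m_z]=2\BE[s(X)h(X-z)]$. Together with \eqref{eq:dm}, this gives
\[
\BE[s(X)h(X-z)]=-\ip{\nabla D(z)}{b+\Omega z}\qquad\text{for all }z.
\]
Replace $z$ by $U_{-t}z$. The left side becomes $\BE[s(X)h(U_tX-z)]$. The right side becomes the derivative in $t$ of $D(U_{-t}z)=\BE\,h(U_tX-z)$. Thus \eqref{eq:weak} holds, and $(\BF_t)$ is DQM with score $s$.

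The Fisher information of this family is $\BE s^2=v_L$. The derivative of the target is $\ip{H}{L}=\BE[s\ip{\varphi}{L}]=\BE s^2=v_L$. The Cram\'er--Rao bound is therefore $v_L^2/v_L=v_L$.
\end{proof}

\begin{Corollary}\label{cor:oracle}
Assume (A1), (A2) and $v_L>0$. Every sequence of estimators $\check\Pi_n$, even one constructed with knowledge of the family $(\BF_t)$, satisfies
\[
\lim_{a\to\infty}\liminf_{n\to\infty}\sup_{|t|\le a/\sqrt n}n\,\BE_{\BF_t}\ip{\check\Pi_n-\Pi(\BF_t)}{L}^2\ge v_L .
\]
If $\check\Pi_n$ is equivariant under rigid motions and $\sqrt n(\check\Pi_n-\Pi)$ converges in law to $Z$ in $\cH$, then the law of $\ip{Z}{L}$ is a convolution of $N(0,v_L)$ with another law.
\end{Corollary}

\begin{proof}
An equivariant estimator with a limit law is regular along $(\BF_t)$. Apply the local asymptotic minimax and convolution theorems \citep[Theorems 8.11 and 8.8]{vdV} to the family in Theorem~\ref{thm:eff}(c).
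\end{proof}

Thus $\hat\Pi_E$ is asymptotically at least as good as the estimators based on the sample covariance, the sign covariance, Tyler's matrix or depth-weighted signs, wherever these have such a limit law.

\subsection{Examples}

By \eqref{eq:path}, the Cauchy--Schwarz inequality and part (c), $v_L$ is the largest Cram\'er--Rao bound among DQM families generated by rigid motions. If no such family moves $\Pi$, as when $\BF$ has finite support, then $\hat\Pi_E-\Pi=o_P(n^{-1/2})$.

For a second example, take $d=1$ and $\cX=\BR^p$, and assume (A2). Let the scores $z_k$ along the axes $\gamma_k$ be independent and symmetric. Suppose they have finite variances $\sigma_k$, location scores $l_k$ and finite Fisher informations $J_k$. Translations have scores $l_k(z_k)$, and rotations have scores $z_jl_k(z_k)-z_kl_j(z_j)$. These are mutually orthogonal by parity. The estimated leading eigenvector therefore has asymptotic covariance
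\[
\sum_{k\ge2}(\sigma_1J_k+\sigma_kJ_1-2)^{-1}\gamma_k\otimes\gamma_k .
\]
For Gaussian scores, the coefficients are the classical $\sigma_1\sigma_k/(\sigma_1-\sigma_k)^2$. For Laplace scores with variances $(4,3,2,1)$, they sum to $37/39$, against $130/9$ for the sample covariance. The relative efficiency is then about $15$.

\section{Robust Estimation from Planar Weighted Signs}
\label{sec:rob}

An adversary who sees $X_1,\ldots,X_n$ may now replace up to $\eps n$ of them by arbitrary points. We assume $n\ge2$, and write $\BF_n'$ for the empirical law of the observed data.

The eigenvalues of a sign covariance sum to at most one. If the largest is $1/r$, a fraction of order $1/r$ of outliers in one direction can displace the leading eigenvector. We avoid this loss by weighting signs within each plane.

\subsection{The estimator}

Let $Y=S(X_2-X_1)$. For an orthonormal pair $(v,u)$ and an integer $k\ge0$, put
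\[
\zeta=\ip Yv+\mathrm i\ip Yu,\qquad Z_k(v,u)=\BE\,\frac{\zeta^2}{\max(2^{-k},|\zeta|)^2}.
\]
The complex number $Z_k$ encodes the traceless part of a $2\times2$ weighted sign covariance matrix, with weight $\min(1,2^k|\zeta|)$. Let $\hat Z_k$ be its sample version, computed from the $\lfloor n/2\rfloor$ disjoint consecutive pairs of observed points.

Let $\cP(Q)$ be the set of pairs of unit vectors $(v,u)$ with $Qv=v$ and $Qu=0$. For $(v,u)\in\cP(\Pi)$, replacing $Y$ by $RY$ conjugates $\zeta^2$. Hence $Z_k(v,u)$ is real under (A1), and we can define the \textit{planar eigengaps}
\[
\Delta_k=\inf_{(v,u)\in\cP(\Pi)}Z_k(v,u).
\]
If $\Pi$ is the leading eigenprojection of $\BE\,Y\otimes Y$, then $\Delta_0$ is the ordinary eigengap of this operator.

The estimator has one tuning constant $\eps_0>0$, the largest contamination level to be guarded against. Put $a_k=35\cdot2^k/\sqrt n$. Let $g_1,g_2,\ldots$ list the functions $(1-l\dist(\cdot,E))_+$, where $l$ is a positive integer and $E$ is a nonempty finite subset of a fixed countable dense set in $\cX$.

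\begin{enumerate}
\item Say that $Q$ \textit{passes level} $k$ if, for every $k'\le k$,
\[
\sup_{\cP(Q)}\dist\bigl(\hat Z_{k'},[0,\infty)\bigr)<6\eps_0+a_{k'}.
\]
Let $Q_1$ pass as many levels as possible. This is a version of the method of \citet{Lepski}.
\item Among all $(c,Q)$ with $\|Q-Q_1\|<1/3$, minimize to within $1/n$ the larger of
\[
\frac16\sup_k\Bigl[\sup_{\cP(Q)}|\operatorname{Im}\hat Z_k|-a_k\Bigr]_+
\quad\text{and}\quad
\frac12\sup_j\Bigl[\Bigl|\int(g_j-g_j\circ\rho_{c,Q})\,d\BF_n'\Bigr|-2\sqrt{j/n}\Bigr]_+ .
\]
Call this criterion $O(c,Q)$, and call the resulting projection $\hat\Pi_R$.
\end{enumerate}

Only finitely many $k$ and $j$ matter for a given $n$, and the criteria are continuous in $(c,Q)$. All choices can therefore be made measurably from countable dense sets. The functions $g_j$ are needed only for Section~\ref{sec:bias}.

\subsection{Finite-sample error}

The following condition allows the first step to distinguish $\Pi$ from other subspaces of symmetry.

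\begin{description}
\item[(B)] For some $k_0\ge0$, we have $\Delta_k\ge0$ for all $k\le k_0$, and $6\eps_0+a_{k_0}\le\Delta_{k_0}/6$.
\end{description}

For example, (B) holds for all large $n$ if $\Delta_0>36\eps_0$. Corollary~\ref{cor:rate} gives a sufficient condition in which $\eps_0$ does not depend on the effective rank.

\begin{Lemma}\label{lem:dev}
Assume (A1). Let $t\ge1$ and $\eps'=\eps+\sqrt{t/n}$. With probability at least $1-e^{-t}$, for every choice of the adversary, $O(\mu,\Pi)\le\eps'$ and
\[
|\hat Z_k(v,u)-Z_k(v,u)|\le6\eps'+a_k
\]
for all $k\ge0$ and all orthonormal pairs $(v,u)$.
\end{Lemma}

\begin{Theorem}\label{thm:rob}
Assume (A1) and (B). Let $t\ge1$ and $\eps+\sqrt{t/n}<\eps_0$. With probability at least $1-e^{-t}$, for every choice of the adversary,
\begin{equation}\label{eq:rob}
\|\hat\Pi_R-\Pi\|\le\inf_{k:\,\Delta_k>0}\frac{18\bigl(\eps+\sqrt{t/n}\bigr)+70\cdot2^k/\sqrt n}{\Delta_k}.
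\end{equation}
\end{Theorem}

\begin{proof}
Let $Q\ne\Pi$ be a projection and $\theta=\theta(Q,\Pi)$. Take principal unit vectors $v$ and $v'$ in the ranges of $\Pi$ and $Q$, so that $\Pi v'=v\cos\theta$ and $Qv=v'\cos\theta$. Define $u$ and $u'$ by
\begin{equation}\label{eq:frame}
v'=v\cos\theta+u\sin\theta,\qquad u'=u\cos\theta-v\sin\theta .
\end{equation}
Then $\Pi u=0$. Also $u'\sin\theta=v'\cos\theta-v$, so $Qu'=0$. Thus $(v,u)\in\cP(\Pi)$ and $(v',u')\in\cP(Q)$. This change of frame multiplies $\zeta$ by $e^{-\mathrm i\theta}$, whence
\begin{equation}\label{eq:rot}
Z_k(v',u')=e^{-2\mathrm i\theta}Z_k(v,u),\qquad Z_k(v,u)\ge\Delta_k .
\end{equation}

Work on the event of Lemma~\ref{lem:dev}. By (B), $\Pi$ passes level $k_0$, and hence so does $Q_1$. For $0\le\theta\le\pi/2$, the distance from $e^{-2\mathrm i\theta}$ to $[0,\infty)$ is at least $\sin\theta$. Applying \eqref{eq:rot} to $Q_1$ gives
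\[
\Delta_{k_0}\|Q_1-\Pi\|<2(6\eps_0+a_{k_0})\le\Delta_{k_0}/3 .
\]
So $(\mu,\Pi)$ is a candidate in the second step, and the output $(\hat c,\hat\Pi_R)$ of that step satisfies
\begin{equation}\label{eq:out}
\|\hat\Pi_R-\Pi\|<2/3,\qquad O(\hat c,\hat\Pi_R)\le\eps'+1/n\le2\eps' .
\end{equation}
In particular $\theta=\theta(\hat\Pi_R,\Pi)<\pi/4$. If $\theta>0$ and $\Delta_k>0$, apply \eqref{eq:rot} to $\hat\Pi_R$ to obtain
\[
\Delta_k\sin\theta\le\Delta_k\sin2\theta\le|\operatorname{Im}Z_k(v',u')|\le(12\eps'+a_k)+(6\eps'+a_k).\qedhere
\]
\end{proof}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\BE\,Y\otimes Y$. When $\lambda_d>0$, we call $r=1/\lambda_d$ the \textit{effective rank}.

\begin{Corollary}\label{cor:rate}
Assume (A1). Suppose that $\Pi$ is the leading eigenprojection of $\BE\,Y\otimes Y$, that $\lambda_d>0$, and that for some $g\in(0,1]$ and $\kappa\ge1$,
\[
\lambda_{d+1}\le(1-g)\lambda_d,\qquad \BE\ip Yv^4\le\kappa\,(\BE\ip Yv^2)^2\quad\text{whenever }\Pi v=v .
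\]
Let $\eps_0\le g^2/(300\kappa)$ and $n\ge C\kappa r/g^3$, where $C$ is an absolute constant. Then (B) holds. For $t\ge1$ with $\eps+\sqrt{t/n}<\eps_0$, with probability at least $1-e^{-t}$,
\[
\|\hat\Pi_R-\Pi\|\le\frac{200\kappa}{g^2}\Bigl(\eps+\sqrt{r/n}+\sqrt{t/n}\Bigr).
\]
\end{Corollary}

\begin{proof}
Fix $(v,u)\in\cP(\Pi)$. Write $\xi=\ip Yv$, $\eta=\ip Yu$ and $\tau=2^{-k}$. Then $Z_k(v,u)$ is the expectation of
\[
f(\xi,\eta)=\frac{\xi^2-\eta^2}{\max(\tau^2,\xi^2+\eta^2)} .
\]
This function is nondecreasing in $\xi^2$. For a lower bound we may therefore rescale $\xi$ so that $\BE\xi^2=\lambda_d$ and $\BE\xi^4\le\kappa\lambda_d^2$. The inequality $1-1/a\le a/4$ for $a>0$ gives
\[
\tau^2f(\xi,\eta)\ge\xi^2-\eta^2-(\xi^2-\eta^2)_+\frac{\xi^2+\eta^2}{4\tau^2}\ge\xi^2-\eta^2-\frac{\xi^4}{4\tau^2}.
\]
Since $\BE\eta^2\le\lambda_{d+1}$, we obtain $\Delta_k\ge4^kg\lambda_d/2$ whenever $4^{-k}\ge\kappa\lambda_d/(2g)$. This lower bound also holds at $k=0$ without restriction, because $\Delta_0=\lambda_d-\lambda_{d+1}$.

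Let $k_0$ be the largest $k\ge0$ with $4^{-k}\ge\kappa\lambda_d/(2g)$, or zero if there is none. In either case $4^{-k_0}<2\kappa\lambda_d/g$. Therefore
\[
\Delta_{k_0}\ge g^2/(4\kappa),\qquad 2^{k_0}/\Delta_{k_0}\le\sqrt{8\kappa r/g^3}.
\]
These inequalities give (B). Taking $k=k_0$ in \eqref{eq:rob} finishes the proof.
\end{proof}

\paragraph{Remark.} The corollary requires no moments of $X$, and no fourth moment bound for the sign scores outside the target subspace. For $d=1$, an atomless elliptical law with scatter eigenvalues $\sigma_1>\sigma_2\ge\cdots$ satisfies its distributional conditions with
\begin{equation}\label{eq:ell}
\kappa=9,\qquad g=\tfrac13(1-\sigma_2/\sigma_1),\qquad r\le2+\textstyle\sum_j\sigma_j/\sigma_1;
\end{equation}
see the supplementary material. The order $\eps+\sqrt{r/n}$ cannot be improved even for the laws $N(0,\BI_p+\gamma\gamma^T)$ with $|\gamma|=1$, for which $r\asymp p$ \citep{CMW,CGR}.

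\paragraph{Remark.} The symmetry cannot be dropped. Let $G\sim N(0,\BI_p+\gamma\gamma^T)$, and let $u\perp\gamma$ be a unit vector. Obtain $X$ by adding $a=\gamma+u/(2\sqrt\eps)$ to $G$, independently, with probability $\eps$. As $p\to\infty$, the operator $p\,\BE\,Y\otimes Y$ approaches $\BI_p+\gamma\gamma^T+\eps(1-\eps)aa^T$ in norm. For small $\eps$, the leading eigenvector of this matrix is at an angle of order $\sqrt\eps$ from $\gamma$, and its inner product with $a$ is bounded. So for large $p$ the laws of $G$ and $X$ both satisfy the gap and kurtosis conditions with absolute constants. They are within total variation $\eps$ of each other. Without (A1), an error of order $\sqrt\eps$ is thus unavoidable.

\section{Maximum Bias, and a Combined Estimator}
\label{sec:bias}

We next compare $\hat\Pi_R$ with the oracle at each individual law. Write $\rho\BF$ for the image of $\BF$ under $\rho$, and define
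\[
\beta(\delta)=\sup\bigl\{\theta(Q,\Pi):\ \theta(Q,\Pi)\le\pi/4,\ \TV(\BF,\rho_{c,Q}\BF)\le\delta\text{ for some }c\bigr\}.
\]

\begin{Theorem}\label{thm:bias}
Assume (A1), and assume (B) for all large $n$. Suppose that $\BF$ gives no mass to any closed affine hyperplane, and fix $\eps<\eps_0$.
\begin{enumerate}
\item[(a)] Almost surely, for all choices of the adversary at level $\eps$,
\[
\limsup_{n\to\infty}\theta(\hat\Pi_R,\Pi)\le\beta(4\eps).
\]
\item[(b)] Let $\eps_1>2\eps$ and $\eta>0$. There is a rigid copy $\BF^\dagger$ of $\BF$ such that every estimator errs by an angle of at least $\beta(4\eps)-\eta$, with probability at least $1/2-o(1)$, under $\BF$ or $\BF^\dagger$ with some adversary at level $\eps_1$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) Take $t=2\log n$. By the Borel--Cantelli lemma, \eqref{eq:out} holds almost surely for all large $n$. Also, almost surely, $\BF_n\to\BF$ uniformly over bounded functions with any given bounds on the supremum and the Lipschitz constant \citep[Theorems 11.3.3 and 11.4.1]{Dudley}. Fix such a sample path and any choices of the adversary. Let $Q_n$ and $\rho_n$ be the selected projection and reflection.

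Contamination changes the sample mean of $g_j-g_j\circ\rho_n$ by at most $2\eps$. Hence \eqref{eq:out} implies
\begin{equation}\label{eq:lim}
\limsup_n\Bigl|\int(f-f\circ\rho_n)\,d\BF\Bigr|\le4\eps
\end{equation}
for each $f=g_j$. By uniform approximation, \eqref{eq:lim} also holds for $f=(1-l\dist(\cdot,\cK))_+$ with $\cK$ compact.

We claim that every subsequence has a further subsequence along which $Q_n$ converges in norm and $\rho_n$ converges pointwise. First pass to a subsequence with $Q_n\to Q_\infty$ in the weak operator topology. By \eqref{eq:out}, $\Pi Q_n\Pi\ge\Pi/2$, so $Q_\infty$ has rank at least $d$.

Condition (B) forces $4\eps<1/9$. Choose a compact $\cK$ with $\BF(\cK)\ge4\eps+1/2$. By \eqref{eq:lim}, there is a further subsequence $(n_l)$ for which
\[
E_l=\{x:\dist(\rho_{n_l}x,\cK)<1/l\}\quad\text{satisfies}\quad\BF(E_l)\ge1/3.
\]
The tuples $(x_0,\ldots,x_d)$ that belong to infinitely many $E_l^{d+1}$ have $\BF^{d+1}$-measure at least $3^{-d-1}$. Since $\BF$ gives no mass to hyperplanes, the vectors $Q_\infty(x_i-x_0)$, $1\le i\le d$, are linearly independent for almost every tuple. Fix a tuple with both properties.

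By compactness of $\cK$, every $\rho_nx_i$ converges in norm along a further subsequence. Now $\rho_nx_i-\rho_nx_0=\pm(\BI-2Q_n)(x_i-x_0)$. So $Q_n(x_i-x_0)$ converges in norm, necessarily to $Q_\infty(x_i-x_0)$. These $d$ vectors are eventually a basis of the range of $Q_n$, and their limits are independent. Hence $Q_n$ converges in norm to a projection $Q$. It follows that $\rho_nx=\rho_nx_0+R_{Q_n}(x-x_0)$ converges for every $x$, which proves the claim.

The limit of $\rho_n$ is $\rho_{c,Q}$ with $c=\lim\rho_n(0)/2$. Let $n\to\infty$ and then $l\to\infty$ in \eqref{eq:lim}. We obtain $|\BF(\cK)-\rho_{c,Q}\BF(\cK)|\le4\eps$ for every compact $\cK$, so $\TV(\BF,\rho_{c,Q}\BF)\le4\eps$. By \eqref{eq:out}, $\theta(Q,\Pi)\le\pi/4$. Therefore $\theta(Q,\Pi)\le\beta(4\eps)$, and (a) follows.

(b) Choose $(c,Q)$ in the definition of $\beta(4\eps)$ with $\theta=\theta(Q,\Pi)\ge\beta(4\eps)-\eta$. We may assume $\theta>0$. The law $\BF^\dagger=\rho_{c,Q}\BF$ has target $\Pi^\dagger=R_Q\Pi R_Q$. In the frame \eqref{eq:frame}, the vector $R_Qv$ equals $v\cos2\theta+u\sin2\theta$ up to sign. Hence $\theta(\Pi^\dagger,\Pi)\ge2\theta$.

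Couple samples from $\BF$ and $\BF^\dagger$ so that each pair of observations differs with probability at most $4\eps$. Select one member of each pair by a fair coin. With probability tending to one, the resulting data differ from each of the two samples in at most $\eps_1n$ places. By the triangle inequality, any estimate computed from these data is at an angle of at least $\theta$ from $\Pi$ or from $\Pi^\dagger$.
\end{proof}

Finally, take any sequence $\ell_n\to\infty$ with $\ell_n=o(\sqrt n)$. Compute both estimators from the observed data, and put
\[
\hat\Pi=\begin{cases}\hat\Pi_E&\text{if }\|\hat\Pi_E-\hat\Pi_R\|\le\ell_n/\sqrt n,\\ \hat\Pi_R&\text{otherwise.}\end{cases}
\]
This estimator uses neither $\BF$ nor the actual contamination level $\eps$.

\begin{Theorem}\label{thm:both}
Assume (A1) and (A2), and assume (B) for all large $n$. Without contamination, $\hat\Pi$ satisfies Theorem~\ref{thm:eff}(a) and (b), so it attains the variance bound of the oracle. Under contamination it satisfies Theorem~\ref{thm:rob} and Corollary~\ref{cor:rate}, under their hypotheses, with $\ell_n/\sqrt n$ added to the bounds. It also satisfies Theorem~\ref{thm:bias}(a) under the hypotheses of that theorem.
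\end{Theorem}

\begin{proof}
We always have $\|\hat\Pi-\hat\Pi_R\|\le\ell_n/\sqrt n$, which gives the statements under contamination. Without contamination, Theorems~\ref{thm:eff} and~\ref{thm:rob} show that both $\hat\Pi_E$ and $\hat\Pi_R$ are within $O_P(n^{-1/2})$ of $\Pi$. Hence $\hat\Pi=\hat\Pi_E$ with probability tending to one, under $\BF$ and under contiguous alternatives.
\end{proof}

\section{Conclusions}
\label{sec:conc}

Under reflection symmetry and the stated eigengap conditions, sample-dependent weights recover all the asymptotic efficiency that signs lose in principal component analysis. This holds for multivariate and functional data alike. Full efficiency is compatible with a dimension-free error bound under small amounts of contamination. For laws that give no mass to hyperplanes, it is also compatible with the bias of the oracle at about twice the contamination level.

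The efficiency result concerns a fixed law and its local alternatives, and we give no uniform rate of approach to the bound. The constants in Section~\ref{sec:rob} are not optimized. The robust step requires a nonconvex search over subspaces, and we do not know how much of its guarantee can be obtained in polynomial time.

\appendix
\section*{Supplementary material}

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Constants may depend on $\BF$ and $\nu$. Write $y=T(x-\mu)$ and $\omega=(1+|x-\mu|^2)^{-1/2}$. At $c=\mu$,
\begin{align*}
\partial_cy&=-\omega(\BI-y\otimes y),\\
\partial_c(y\otimes y)[b]&=-\omega\{b\otimes y+y\otimes b-2\ip by\,y\otimes y\}.
\end{align*}
In particular, the operator $A$ at $\BF$ satisfies $A\ge(\BE\omega^3)\BI$. The same computation at any law shows that $A$ is always invertible.

The functions $T$ and $h$ are bounded, with bounded first and second derivatives. Hence the first and second derivatives of $m_z$ in $(c,Q)$ are bounded by $C(1+|z|)$ and $C(1+|z|)^2$. Since $\nu$ has a fourth moment, $\partial m$ is bounded and Lipschitz in $(c,Q)$ as an element of $L^2(\nu;\cX\times\cH)$, uniformly in $x$. Take
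\[
\Xi=\bigl(\omega,\ \omega y,\ \omega y^{\otimes2},\ \omega y^{\otimes3},\ y,\ y^{\otimes2},\ m,\ \partial m\bigr),
\]
evaluated at $(\mu,\Pi)$, and write $\delta=\delta(\BG)$. Consider the $\BG$-means of $T(x-c)$, $T(x-c)^{\otimes2}$ and $m(x;c,Q)$, together with their first derivatives. By the formulas above, they differ from the corresponding $\BF$-means at $(\mu,\Pi)$ by at most $C(\delta+|c-\mu|+|Q-\Pi|)$.

For small $\delta$, the map $c\mapsto c+A^{-1}\int T(x-c)\,d\BG$ is therefore a contraction of the closed ball of radius $2\|A^{-1}\|\delta$ about $\mu$ into itself. Its fixed point is $\mu(\BG)$. Taylor's formula gives, in turn,
\[
\mu(\BG)-\mu=\int\iota\,d\BG+O(\delta^2),\qquad
\tilde\Sigma(\BG)-\tilde\Sigma(\BF)=\int\chi\,d\BG+O(\delta^2),
\]
and both integrals are $O(\delta)$.

The eigengap in (A2) persists for small $\delta$. By the Riesz contour formula, the leading eigenprojection is a smooth $\cH$-valued function on an $\cH$-neighborhood of $\tilde\Sigma(\BF)$, with bounded first and second derivatives. Its derivative is the linear map that takes $\chi$ to $\varphi$. This gives the expansion of $\Pi(\BG)$. Taylor's formula for $m$ then gives the expansion of $M(\BG)$.

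Finally, every function and linear map in the definition of $\psi(x;\BG)$ is bounded and lies within $O(\delta)$ of its value at $\BF$, uniformly in $x$. This proves the last inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dqm}]
The functions $h(\cdot-z)$ determine finite signed measures. Indeed, if they all have integral zero under $\pi$, then the Laplace transform of $e^{-|x|^2}\pi(dx)$ vanishes. By analytic continuation so does its Fourier transform, and hence $\pi=0$.

Let $\BF_t$ be the law of $U_tX$ and $s_t=s\circ U_{-t}$. Integrating \eqref{eq:weak} now gives the identity of measures
\[
\BF_t-\BF=\int_0^ts_\tau\BF_\tau\,d\tau .
\]
Thus $t\mapsto\BF_t(E)$ is continuous for each Borel set $E$. So every $\BF_t$ with $|t|\le1$ is absolutely continuous with respect to $\Lambda=\int_{-1}^1\BF_\tau\,d\tau$.

The rest follows the classical argument of \citet{Hajek}. Take jointly measurable densities $p_t$. For each $t$ we have $p_t=p_0+\int_0^ts_\tau p_\tau\,d\tau$ almost everywhere, and we use the right side as our version of $p_t$. By Fubini's theorem, for $\Lambda$-almost every $x$, the function $t\mapsto p_t(x)$ is nonnegative and absolutely continuous, with derivative $s_tp_t$. Apply the chain rule to $\sqrt{p_t+a}$ and let $a\downarrow0$. Dominated convergence gives
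\[
\sqrt{p_t}-\sqrt{p_0}=\frac12\int_0^ts_\tau\sqrt{p_\tau}\,d\tau .
\]
The integrand has the constant norm $(\BE s^2)^{1/2}$ in $L^2(\Lambda)$. By Lebesgue's differentiation theorem for Bochner integrals, the family is DQM with score $s_t$ at almost every $t\in(-1,1)$. Fix one such $t$. The bijection $U_{-t}$ carries $\BF_{t+\tau}$ to $\BF_\tau$ and $s_t$ to $s$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Let $N=\lfloor n/2\rfloor\ge n/3$, and first use the uncontaminated data. The function $\zeta\mapsto\zeta^2/\max(2^{-k},|\zeta|)^2$ is the square of the nearest point to $2^k\zeta$ in the unit disc. It is therefore bounded by one and $2^{k+1}$-Lipschitz.

We use the vector contraction inequality of \citet{Maurer}. For a $K$-Lipschitz function $f:\BR^2\to\BR$, independent Rademacher variables $e_i,e_i'$, and a supremum over any bounded set of arrays $(\xi_i,\eta_i)_{i\le N}$, it states that
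\[
\BE\sup\sum_ie_if(\xi_i,\eta_i)\le\sqrt2\,K\,\BE\sup\sum_i(e_i\xi_i+e_i'\eta_i).
\]
For $\xi_i=\ip{Y_i}{v}$ and $\eta_i=\ip{Y_i}{u}$, the last expectation is at most $2\sqrt N$, since $|Y_i|\le1$. Consider the suprema over $(v,u)$ of $\pm\operatorname{Re}(\hat Z_k-Z_k)$ and $\pm\operatorname{Im}(\hat Z_k-Z_k)$. By symmetrization, each has expectation at most $8\sqrt2\cdot2^k/\sqrt N$.

By the bounded differences inequality, each supremum exceeds its expectation by more than $\sqrt{2(t+k+3)/N}$ with probability at most $e^{-t-k-3}$. Summed over the four suprema and all $k$, these probabilities are less than $e^{-t}/2$. Outside the exceptional event,
\[
|\hat Z_k-Z_k|\le\frac{16\cdot2^k+2\sqrt{t+k+3}}{\sqrt N}\le a_k+4\sqrt{t/n}.
\]
Contamination changes $\hat Z_k$ by at most $2\eps n/N\le6\eps$. This proves the displayed bound of the lemma. Since $Z_k$ is real on $\cP(\Pi)$, the first term in $O(\mu,\Pi)$ is at most $\eps'$.

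The function $g_j-g_j\circ\rho_{\mu,\Pi}$ has mean zero and takes values in $[-1,1]$. By Hoeffding's inequality, its uncontaminated sample mean exceeds $\sqrt{2(t+2j)/n}$ in absolute value with probability at most $2e^{-t-2j}$. These probabilities also sum to less than $e^{-t}/2$. Contamination adds at most $2\eps$, so the second term in $O(\mu,\Pi)$ is at most $\eps'$.
\end{proof}

\section{Constants for elliptical laws}

We verify \eqref{eq:ell}. For an atomless elliptical law, $Y$ is distributed as $G/|G|$, where $G$ is centered Gaussian with eigenvalues $\sigma_j$ and eigenvectors $\gamma_j$. Normalize $\sigma_1=1$, and put $r_0=\sum_j\sigma_j$ and $\Phi(a)=\prod_j(1+2a\sigma_j)^{-1/2}$. Concavity of the logarithm gives
\[
e^{-ar_0}\le\Phi(a)\le(1+2a)^{-r_0/2}.
\]
Writing $|G|^{-2}$ and $|G|^{-4}$ as Laplace integrals, we obtain
\[
\lambda_j=\int_0^\infty\frac{\sigma_j\Phi(a)}{1+2a\sigma_j}\,da,\qquad
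\BE\ip{Y}{\gamma_1}^4=\int_0^\infty\frac{3a\,\Phi(a)}{(1+2a)^2}\,da\le\frac{3}{r_0(r_0+2)} .
\]
Since $1+2a\sigma_j\le e^{2a\sigma_j}$, the first formula gives
\[
\frac1{r_0+2}\le\lambda_1\le\frac1{r_0},\qquad
\lambda_1-\lambda_2\ge\frac{1-\sigma_2}{r_0+2+2\sigma_2}\ge\frac{1-\sigma_2}{3r_0}.
\]
These bounds and $r_0\ge1$ imply \eqref{eq:ell}.

\end{document}
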